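\documentclass[pra,twocolumn]{revtex4-1}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{thmain}{Theorem~\ref{th:main} (restated)}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title{Adaptive hypothesis testing of a Gaussian channel against a Gaussian
state under a photon budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Type-II error of a test between two bosonic Gaussian states is governed,
to second order, by a known function of their mean vectors and covariance
matrices. In a sensing experiment the states are not given in advance,
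because the experimenter chooses what to transmit. We determine the
second-order behavior when this choice is optimized as well. The null
hypothesis is any multimode Gaussian channel that responds to every input
quadrature and adds noise to every output quadrature. The alternative is that
a fixed faithful Gaussian state is received whatever the signal. Allowing all
adaptive strategies with quantum memory that never send more than $MN_S$
photons in $M$ trials, we find the logarithm of the optimal Type-II error up
to $o(\sqrt M)$. The relevant variance is the relative entropy variance at the
best Gaussian input, minus an explicit photon-number term. For a channel with
no input modes it reduces to the formula for two states. In quantum
illumination with this photon budget and a fixed miss probability, adaptivity
improves neither of the first two orders. If the miss probability is below
one half, filtering the total photon number of a two-mode squeezed vacuum
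transmitter lowers its false-alarm probability by a factor
$e^{\Theta(\sqrt M)}$.
\end{abstract}

\maketitle

\textit{Introduction}---An experiment that decides between two hypotheses can
fail by rejecting a true null hypothesis (a Type-I error) or by accepting a
false one (a Type-II error). A common design rule is to hold the first error
probability at a level $\varepsilon\in(0,1)$ and make the second, $\beta$, as
small as possible. When the hypotheses are quantum states $\rho^{\otimes M}$
and $\sigma^{\otimes M}$, quantum Stein's lemma \cite{HP91,ON00} and its
refinement \cite{Li14,TH13} give
\begin{equation}
-\ln\beta=MD+\sqrt{MV}\,\Phi^{-1}(\varepsilon)+O(\ln M).
\label{eq:states}
\end{equation}
Here $\Phi$ is the standard normal distribution function, while
$D=D(\rho\Vert\sigma)$ and $V=V(\rho\Vert\sigma)$ are the mean and variance of
$\ln\rho-\ln\sigma$ in the state $\rho$. Wilde, Tomamichel, Lloyd, and Berta
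\cite{WTLB17} expressed $V$ for arbitrary Gaussian states through their first
and second moments. They used the result to compare two transmitters for
quantum illumination \cite{L08,Tan08}, the detection of a weak reflector in
thermal noise.

A formula for states evaluates one transmitter at a time, and only if that
transmitter repeats the same Gaussian probe. It does not say how well the best
experiment performs. The signals could be non-Gaussian, they could be
entangled across the trials, and each could depend coherently on everything
received so far.

In this paper we extend the main theorem of \cite{WTLB17} so that it covers
this optimization. We replace $\rho$ by a Gaussian channel, assumed to be
regular in the sense defined below, and keep a faithful Gaussian state
$\sigma$ as the alternative. For the best adaptive strategy that sends at most
$MN_S$ photons with certainty, we prove that
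\begin{equation}
-\ln\beta=Ma+\sqrt{Mb}\,\Phi^{-1}(\varepsilon)+o(\sqrt M),
\label{eq:main}
\end{equation}
and we give $b$ in terms of mean vectors and covariance matrices. Two Gaussian
states are the special case in which the channel has no input. In every other
case $b$ is strictly smaller than the variance of \cite{WTLB17} at the best
Gaussian input. We first fix the setting, then state the theorem and outline
its proof, and finally apply it to quantum illumination. The appendices
contain the complete proofs.

\textit{Related work}---For fixed states, \eqref{eq:states} has been justified
on separable Hilbert spaces \cite{DPR16,OMW19}, and in finite dimensions its
remainder is now known to be $\frac12\ln M+O(1)$ when $V>0$ \cite{CL26,GW26}.
For a finite-dimensional channel tested against a fixed output state, Cooney,
Mosonyi, and Wilde \cite{CMW16} found the first-order term and a strong
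converse for adaptive strategies; see \cite{GJL26} for general
finite-dimensional pairs. Second-order expansions for entanglement-assisted
coding over finite-dimensional channels, a task closely tied to such tests,
appear in \cite{DTW16,EA26a,EA26b}.

In the bosonic setting the closest work is that of De Palma and Borregaard
\cite{DB18}. They showed that the two-mode squeezed vacuum maximizes the
relative entropy between a thermal attenuator and its background, and they
raised the question of adaptive strategies. Computable bounds for bosonic
channel discrimination were studied in \cite{HLSW26}. To our knowledge, the
optimal second-order term in the present setting was not known, even for
nonadaptive probes of a single mode. The reduction of the variance that we
find has a classical counterpart in the Gaussian channel with a peak power
constraint \cite{PPV10,FT15}.

\textit{Gaussian channel formalism}---We use the conventions of
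\cite{WTLB17}. The quadratures obey $[\hat x_j,\hat x_k]=i\Omega_{j,k}$, and
the vacuum has covariance matrix $I/2$. A Gaussian state $\rho$ has mean
vector $\mu^\rho$ and covariance matrix $V^\rho$. If it is faithful, then
$-\ln\rho$ equals $\frac12(\hat x-\mu^\rho)^TG_\rho(\hat x-\mu^\rho)$ plus a
constant, where
\begin{equation}
G_\rho=2i\Omega\operatorname{arcoth}(2iV^\rho\Omega).
\end{equation}
We write $\hat n$ for the photon-number operator, $\theta(x)$ for the thermal
state of mean photon number $x$, and
$\langle\cdot\rangle_\rho=\Tr\{\rho\,\cdot\}$.

A Gaussian channel $\cN$ from a system $A$ of $m\geq0$ modes to a system $B$
of $n$ modes acts on moments as
\begin{equation}
\mu\mapsto X\mu+d,\qquad V\mapsto XVX^T+Y.
\end{equation}
We call it \emph{regular} if $X$ is injective and $Y$ is positive definite.
Thus every input quadrature influences the output, and no output quadrature is
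free of noise. Regular channels form an open dense set when $n\geq m$. They
include all attenuators with transmissivity in $(0,1)$ and all
phase-insensitive amplifiers, and we assume no phase symmetry. A channel with
$m=0$ is a Gaussian state, and it is always regular.

Under the null hypothesis each trial applies $\cN$. Under the alternative each
trial absorbs the signal and delivers a faithful Gaussian state $\sigma$ of
$B$. A \emph{strategy} prepares the first signal together with a quantum
memory. It then applies an arbitrary channel to the memory and the $k$th
return to produce the next signal, and it ends with a binary measurement.

Under the alternative, the $M$ absorbed signals have a well-defined joint
state. The strategy has \emph{budget} $MN_S$ if this state contains at most
$MN_S$ photons with certainty. Since $\sigma$ is faithful, the same limit then
holds whatever is returned (Appendix~\ref{app:strategies}). The photons may be
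spread over the trials in any way. For nonadaptive probes this is a
photon-number cutoff of the kind used for strong converses \cite{WW14}. A
limit on the mean alone would make even the first-order term depend on
$\varepsilon$, because the transmitter could sometimes stay silent and spend
the savings on the other runs.

\textit{Relative entropy for Gaussian channels}---Let $\omega$ be a Gaussian
state of $A$, purified by a Gaussian idler $R$ with marginal $\omega_R$.
Sending $A$ through $\cN$ gives a Gaussian state $\rho_\omega$ of $RB$. Define
\begin{equation}
f(\omega)\equiv D(\rho_\omega\Vert\omega_R\otimes\sigma),\quad
a(N_S)\equiv\max_{\langle\hat n\rangle_\omega\leq N_S}f(\omega).
\label{eq:a}
\end{equation}
This is a concave maximization over finitely many first and second moments.
For a regular channel and $N_S>0$, Appendix~\ref{app:input} shows that it has
a unique maximizer $\tau$, that $\tau$ is faithful, and that the derivative
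\begin{equation}
\lambda\equiv a'(N_S)
\end{equation}
exists. Moreover, $\lambda>0$ whenever $m\geq1$.

\textit{Relative entropy variance for Gaussian channels}---We can now state
the second-order formula.

\begin{theorem}\label{th:main}
Let $\cN$ be a regular Gaussian channel, $\sigma$ a faithful Gaussian state,
$N_S>0$, and $\varepsilon\in(0,1)$. Let $\beta$ be the infimum of the Type-II
error over all strategies with $M$ trials, budget $MN_S$, and Type-I error at
most $\varepsilon$. Then \eqref{eq:main} holds with $a=a(N_S)$ and
\begin{equation}
b=V(\rho\Vert\sigma')-\lambda^2\Var_\tau(\hat n),
\label{eq:b}
\end{equation}
where $\rho\equiv\rho_\tau$ and $\sigma'\equiv\tau_R\otimes\sigma$.
Explicitly,
\begin{multline}
b=\frac{\Tr\{(\Gamma V^\rho)^2\}}{2}+\frac{\Tr\{(\Gamma\Omega)^2\}}{8}
+\gamma^TG_{\sigma'}V^\rho G_{\sigma'}\gamma\\
-\lambda^2\left[\frac{\Tr\{(V^\tau)^2\}}{2}-\frac m4
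+(\mu^\tau)^TV^\tau\mu^\tau\right],
\label{eq:b-explicit}
\end{multline}
with $\Gamma\equiv G_\rho-G_{\sigma'}$ and
$\gamma\equiv\mu^\rho-\mu^{\sigma'}$. A nonadaptive strategy attains
\eqref{eq:main}.
\end{theorem}

The first line of \eqref{eq:b-explicit} is Theorem~1 of \cite{WTLB17}. If
$\rho$ is not faithful, it is read as in Appendix~D of that paper. The second
line vanishes for $m=0$ and is strictly negative for $m\geq1$.

The optimal probe is simple. Take $M$ purifications of $\tau$ and filter their
total signal photon number into a window of width of order $M^{1/3}$ just
below $MN_S$. Each photon is worth $\lambda$ in the exponent, so removing the
fluctuations of the photon number removes $\lambda^2\Var_\tau(\hat n)$ from
the variance. We use a wide, tapered window because $\tau$ need not commute
with $\hat n$.

Most of the work lies in showing that no adaptive strategy does better. Let
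$U$ be a dilation of $\cN$ with environment $E$. In every trial we replace $U$
by the rotated isometry
\begin{equation}
U_s=\sigma^{-is}\tau_E^{is}\,U\,\tau^{-is}e^{-is[a+\lambda(\hat n-N_S)]}.
\end{equation}
Consider the overlap of the resulting final vector with the accepted part of
the true final vector. As a function of $s$, this overlap plays the role of
the characteristic function of a log-likelihood ratio. Continuation to
$\operatorname{Im}s=1/2$ shows that its Fourier transform essentially vanishes
below $-\ln\beta-Ma$ (Appendix~\ref{app:strategies}). On the scale
$s\sim1/M$, this forces the environments of accepted runs to have the moments
of $\tau_E$ (Appendix~\ref{app:lln}). On the scale $s\sim1/\sqrt M$, we read
the accumulated variance from the environments, which the strategy never
touches, and stop the rotation when it exceeds $b$ by a small margin. This
gives a central limit bound (Appendix~\ref{app:clt}), from which
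Appendix~\ref{app:proof} derives both directions of the theorem.

Several of these tools come from other settings. Complex powers of states
placed around a dilation are used in the theory of recoverability \cite{W15}.
Choosing a dilation whose derivative is orthogonal to its range, and summing
over the trials, is a method of quantum metrology \cite{FI08,DM14}. Stopping a
process and then padding its variance is a device from the martingale central
limit theorem \cite{B82}.

\textit{Application to quantum illumination}---A target of reflectivity
$\eta\in(0,1)$ in a background of $N_B>0$ photons acts as the regular channel
with $X=\sqrt\eta\,I_2$, $d=0$, and $Y=[N_B+(1-\eta)/2]I_2$. Without the
target, the receiver sees $\sigma=\theta(N_B)$. As in \cite{DB18}, we fix the
probability $\varepsilon$ of missing the target and minimize the false-alarm
probability $\beta$. The illumination example in \cite{WTLB17} gives the two
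errors the opposite roles, and Theorem~\ref{th:main} does not optimize that
version.

By uniqueness and phase symmetry, $\tau=\theta(N_S)$, so $\rho$ is the state
produced by a two-mode squeezed vacuum. The theorem shows that no adaptive
strategy within the budget exceeds the first-order exponent of this probe, for
any $\varepsilon\in(0,1)$. At second order, however, the probe can be
improved. Let $\beta_{\rm TMSV}$ be the false-alarm probability reached with
$M$ independent two-mode squeezed vacua of mean photon number $N_S$. Then
\eqref{eq:states} and \eqref{eq:main} give, with $V=V(\rho\Vert\sigma')$,
\begin{equation}
\ln\frac{\beta_{\rm TMSV}}{\beta}
=\sqrt M\,(\sqrt V-\sqrt b)\,\Phi^{-1}(1-\varepsilon)+o(\sqrt M).
\end{equation}
For $\varepsilon<1/2$ this grows like $\sqrt M$, even though the filtered
probe never sends more photons than the unfiltered one sends on average.

Appendix~\ref{app:qi} gives $a$ and $b$ in closed form. For bright signals,
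that is, $N_S\to\infty$ at fixed $\eta$ and $N_B$, we find
\begin{align}
V&=\eta^2N_S^2\ln^2(1+1/N_B)+O(N_S),\label{eq:Vbright}\\
b&=\eta N_S(2N_B+1-\eta)\ln^2(1+1/N_B)+O(1).\label{eq:bbright}
\end{align}
The quadratic growth of $V$ is therefore due to the photon-number fluctuations
of the source. The optimal variance grows only linearly.

\textit{Discussion}---We have found the first two orders of the optimal
Type-II error for a regular Gaussian channel tested against a faithful
Gaussian state, over all adaptive strategies with a strict photon budget. Our
remainder $o(\sqrt M)$ is coarser than the one known for fixed states, and we
have not determined its true order. Two further problems are to treat channels
that are not regular and to let the alternative depend on the signal. A
solution of the second would cover quantum illumination at a fixed false-alarm
probability.

\appendix
\onecolumngrid

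\section{Gaussian dilations and the optimal input}
\label{app:input}

The hypotheses of Theorem~\ref{th:main} are in force in all the appendices.
For a system $S$, let $\cQ_S$ be the finite-dimensional real space of
Hermitian polynomials of degree at most two in its quadratures, equipped with
some norm $|Q|$.

Every Gaussian channel has a dilation in which vacuum modes $F$ join the input
and a Gaussian unitary turns $AF$ into $BE$ \cite{CEGH08}. We use this unitary
to identify $BE$ with $AF$, so that the dilation is
$Uv=v\otimes|0\rangle_F$. Let $\omega_E$ be the state of $E$ when the input is
$\omega$. If $\omega_E$ has a pure normal mode for some faithful Gaussian
$\omega$, the annihilation operator of that mode kills the range of $U$. It is
then a combination of annihilation operators of $F$, and the mode can be
deleted from both $E$ and $F$. We may therefore assume that $\omega_E$ is
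faithful for every faithful Gaussian $\omega$.

The matrix $X_E$ of the Gaussian channel $\omega\mapsto\omega_E$ is injective.
Otherwise some nonzero quadrature of $A$ would commute with all quadratures of
$E$. Up to a constant it would be a quadrature $u^T\hat x_B$ with no component
on $F$, and this would give $u^TYu=0$.

It follows that $Q\mapsto U^\dagger QU$ maps $\cQ_E$ onto $\cQ_A$. Indeed, a
left inverse of $X_E$ gives affine functions $\tilde x$ of $\hat x_E$ with
$U^\dagger\tilde xU=\hat x_A$. Substituting $\tilde x$ for $\hat x_A$ in a
symmetrically ordered polynomial produces a preimage, up to an additive
constant. A positive element of $\cQ_A$ is a constant plus a sum of squares of
real affine functions, so it has a preimage that is bounded below.

In terms of the von Neumann entropy,
$f(\omega)=S(\omega)-S(\omega_E)-\langle U^\dagger(\ln\sigma)U\rangle_\omega$.
For faithful Gaussian $\omega$, put
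\begin{equation}
H_\omega\equiv-\ln\omega+U^\dagger(\ln\omega_E-\ln\sigma)U\in\cQ_A.
\end{equation}
For every Gaussian $\omega'$, data processing then gives
\begin{equation}
\langle H_\omega\rangle_{\omega'}-f(\omega')
=D(\omega'\Vert\omega)-D(\omega'_E\Vert\omega_E)\geq0.
\label{eq:tangent}
\end{equation}
This is the inequality used in \cite{DB18} for the thermal attenuator.

\begin{lemma}\label{lem:input}
The maximum in \eqref{eq:a} is attained at a unique state $\tau$, which is
faithful. The derivative $\lambda=a'(N_S)$ exists, and
\begin{equation}
H_\tau=a+\lambda(\hat n-N_S).
\label{eq:kkt}
\end{equation}
If $m\geq1$, then $\lambda>0$ and $\langle\hat n\rangle_\tau=N_S$. Finally,
let $\fm$ be a real linear functional on $\cQ_A$ with $\fm(1)=1$. If
$\fm(H_\omega-H_\tau)\geq0$ for all faithful Gaussian $\omega$, then
$\fm=\langle\cdot\rangle_\tau$.
\end{lemma}

\begin{proof}
For $m=0$ all claims are immediate, with $\lambda=0$. Let $m\geq1$. Label each
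Gaussian state by its functional $\langle\cdot\rangle_\omega$ on $\cQ_A$.
These functionals form a closed convex subset of the hyperplane $\fm(1)=1$,
whose interior consists of the faithful states. The function $f$ is continuous
on this set. By \eqref{eq:tangent} it has the supergradient $H_\omega$ at each
interior point, and $H_\omega$ is continuous in $\omega$. Hence $f$ is
concave, and it is differentiable in the interior.

The constraint set is compact, so a maximizer $\tau$ exists. The function $a$
is concave and nondecreasing. It is also unbounded, because displacing the
input leaves both entropies unchanged and $X\neq0$. Every supergradient
$\lambda$ of $a$ at $N_S$ is therefore positive, and
\begin{equation}
f(\omega)\leq a(N_S)+\lambda(\langle\hat n\rangle_\omega-N_S)
\quad\text{for all Gaussian }\omega.
\label{eq:lagrange}
\end{equation}
Taking $\omega=\tau$ shows that $\langle\hat n\rangle_\tau=N_S$.

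Suppose that $\tau$ has pure normal modes, with annihilation operators
$\hat a_1,\ldots,\hat a_p$. Form $\tau_t$ by putting the first of them in the
state $\theta(t)$. The moments change by $O(t)$, and
$S(\tau_t)=S(\tau)+t\ln(1/t)+O(t)$. Write $\tau_E$ as the product of a
faithful Gaussian state $\omega_0$ and the vacuum of modes
$\hat e_1,\ldots,\hat e_q$. The $\hat e_j$ kill the support of
$\tau\otimes|0\rangle\langle0|_F$, so they are orthonormal combinations of the
$\hat a_i$ and the annihilation operators of $F$. For the input $\tau_t$ they
contain $\kappa t$ photons on average, where $\kappa$ is the squared length of
the projection of $\hat a_1$ onto their span. We have $\kappa<1$, since
otherwise $\hat a_1$ would commute with all quadratures of $B$, contrary to
the injectivity of $X$. Positivity of the relative entropy with respect to
$\omega_0\otimes\theta(t)^{\otimes q}$ gives
$S((\tau_t)_E)\leq S(\tau_E)+\kappa t\ln(1/t)+O(t)$. Hence
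\begin{equation}
f(\tau_t)\geq a(N_S)+(1-\kappa)t\ln(1/t)-O(t),
\end{equation}
which contradicts \eqref{eq:lagrange} for small $t$. So $\tau$ is an interior
point at which \eqref{eq:lagrange} is tight. This proves \eqref{eq:kkt}. Since
\eqref{eq:kkt} determines $\lambda$, the supergradient of $a$ is unique and
$a'(N_S)$ exists.

Next we show that \eqref{eq:tangent} is strict for distinct faithful Gaussian
states. Petz's theorem \cite{P88,JP06} states that if a channel $\mathcal C$
preserves the finite relative entropy of two faithful states with faithful
images, then
$\mathcal C^\dagger(\mathcal C(\omega')^{it}\mathcal C(\omega)^{-it})
=\omega'^{it}\omega^{-it}$ for all real $t$. Equality in \eqref{eq:tangent}
thus gives $U^\dagger u_EU=u_A$ for the unitaries
$u_E=\omega_E'^{it}\omega_E^{-it}$ and $u_A=\omega'^{it}\omega^{-it}$. This
forces $u_EU=Uu_A$, so $u_A$ commutes with $U^\dagger w_BU$ for every Weyl
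operator $w_B$ of $B$. Because $X^T$ is surjective, these operators include a
nonzero multiple of every Weyl operator of $A$. Hence $u_A$ is a scalar for
all $t$, and $\omega'=\omega$.

Any second maximizer $\tau'$ is faithful and satisfies
$\langle H_\tau\rangle_{\tau'}=a=f(\tau')$, so strictness gives $\tau'=\tau$.
For the last claim, suppose that $\fm\neq\langle\cdot\rangle_\tau$. For small
$t>0$, the functional $(1-t)\langle\cdot\rangle_\tau+t\fm$ belongs to a
faithful Gaussian state $\omega\neq\tau$. By \eqref{eq:tangent} and its
strictness, $\langle H_\omega-H_\tau\rangle_\tau\geq0$ and
$\langle H_\omega-H_\tau\rangle_\omega<0$. Therefore
$\fm(H_\omega-H_\tau)<0$.
\end{proof}

\section{Strategies and rotated dilations}
\label{app:strategies}

From now on we consider a sequence of strategies with budget $MN_S$, indexed
by $M$, and $\beta$ denotes their Type-II error. Put
$N\equiv\lfloor MN_S\rfloor$. Constants $C$ may change from line to line, but
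they depend neither on $M$ nor on the strategy.

After purification, a strategy consists of an initial unit vector, isometries
between the trials, and a final projection $T$ that accepts the null
hypothesis. Suppose that trial $k$ applies a bounded operator
$L_k:A\to BE_k$, where the strategy has no access to $E_k$. Let $\psi_k$ be
the vector just before trial $k$, and let $\Psi[L_1,\ldots,L_M]$ be the final
vector. We write $\Psi[L]$ when all the $L_k$ equal $L$. The final vector is
multilinear, has norm at most $\prod_k\Vert L_k\Vert$, and is continuous under
bounded strong convergence of the $L_k$.

The null hypothesis gives $\Psi\equiv\Psi[U]$. The alternative gives
$\Psi'\equiv\Psi[U']$, where $U'v=v_A\otimes|\sqrt\sigma\rangle_{BB'}$ has
environment $AB'$. Here
$|\sqrt\sigma\rangle=\sum_j\sqrt{\sigma_j}|j\rangle|j\rangle$ in an eigenbasis
of $\sigma$. Thus $\beta=\Vert T\Psi'\Vert^2$, and the budget says that
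$\Psi'$ is supported on $\sum_k\hat n_{A_k}\leq N$.

For an integer $q$, let $\Vert v\Vert_q\equiv\Vert(\hat n+1)^{q/2}v\Vert$,
where $\hat n$ counts the photons in $A$, or in $AF$, of the trial under
consideration. The vectors may have further tensor factors.

\begin{lemma}\label{lem:budget}
If the $L_k$ are contractions, then $\psi_k$ has at most $N$ photons in $A_k$,
and $\sum_{k=1}^M\Vert\psi_k\Vert_1^2\leq M+N$.
\end{lemma}

\begin{proof}
Let $P_j$ project onto $j$ photons in $A$. If the range of $L_k$ involves only
finitely many eigenvectors of $\sigma$, then $L_k=O_kU'$ with
$O_k:AB'\to E_k$ bounded, because $\sigma$ is faithful. In that case
\begin{equation}
\Psi[L_1P_{j_1},\ldots,L_MP_{j_M}]
=\Big(\bigotimes_kO_kP_{j_k}\Big)\Psi'=0
\quad\text{if}\quad\sum_kj_k>N.
\label{eq:vanish}
\end{equation}
By taking strong limits, the left side vanishes for all bounded $L_k$.

We may assume that the $L_k$ are isometries, since a contraction can be
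completed to an isometry by adding an orthogonal sector to $E_k$. Summing
\eqref{eq:vanish} over all indices but $j_k$ proves the first claim. Also by
\eqref{eq:vanish}, the function
\begin{equation}
x\mapsto\langle\Psi[L_1,\ldots,L_M],
\Psi[L_1e^{ix\hat n},\ldots,L_Me^{ix\hat n}]\rangle
\end{equation}
is a trigonometric polynomial of degree at most $N$, bounded by one. By
Bernstein's inequality its derivative has modulus at most $N$. At $x=0$ the
derivative equals $i\sum_k\langle\psi_k,\hat n\psi_k\rangle$.
\end{proof}

For a faithful Gaussian state $\omega$, define the isometries
\begin{equation}
U_s^\omega\equiv\sigma^{-is}\omega_E^{is}\,U\,\omega^{-is}e^{-isH_\tau},
\qquad\text{so that}\qquad
U^\dagger\dot U_0^\omega=i(H_\omega-H_\tau).
\label{eq:rotated}
\end{equation}
Dots denote derivatives in $s$, and we abbreviate $U_s\equiv U_s^\tau$.

\begin{lemma}\label{lem:spectrum}
For each $M$, choose faithful Gaussian states $\omega_1,\ldots,\omega_M$ and
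set
$h(s)\equiv\langle T\Psi,\Psi[U_s^{\omega_1},\ldots,U_s^{\omega_M}]\rangle$.
Let $\ell=\ell_M\to\infty$ and $r\in\mathbb R$ satisfy
$\liminf(-\ln\beta-Ma)/\ell\geq r$. If
$h(s/\ell)\to\int e^{isx}d\nu(x)$ for all real $s$, where $\nu$ is a finite
complex measure, then $\nu$ vanishes on $(-\infty,r)$.
\end{lemma}

\begin{proof}
Let $p_i$ and $q_e$ be the eigenvalues of $\omega$ and $\omega_E$. In
eigenbases of $\omega$, $\sigma$, and $\omega_E$, define $O:AB'\to E$ by
\begin{equation}
\langle e|O|i,j\rangle=\sqrt{p_i/q_e}\,\langle j,e|U|i\rangle.
\end{equation}
Since $\omega_E=\Tr_B\{U\omega U^\dagger\}$, the rows of this matrix are
orthonormal, so $\Vert O\Vert=1$. The operator $OU'$ has the matrix elements
of $\sigma^{1/2}\omega_E^{-1/2}U\omega^{1/2}$.

Truncate the three powers in \eqref{eq:rotated} to the first $J$ eigenvectors
of each state, and truncate $e^{-isH_\tau}$ to at most $N$ photons. The
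resulting function $h_J(s)$ is a finite combination of exponentials $e^{isx}$
with $x$ real. On the real axis $|h_J|\leq1$, and $h_J\to h$ pointwise as
$J\to\infty$ by Lemma~\ref{lem:budget}. At the point $s+i/2$, with $s$ real,
the truncated operator equals $O_se^{H_\tau/2}U'$. Here $O_s$ is $O$
multiplied by unitaries and projections, so it is a contraction. By
\eqref{eq:kkt} and the budget, the sum of the $M$ copies of $H_\tau$ is at
most $Ma$ on $\Psi'$. Since $T$ commutes with operators on the environments,
\begin{equation}
|h_J(s+i/2)|\leq e^{Ma/2}\Vert T\Psi'\Vert=e^{Ma/2}\sqrt\beta.
\end{equation}

Fix $r'<r$ and $y>0$. For large $M$, the function $h_J(z/\ell)e^{-ir'z}$ is
therefore bounded by one on the line $\operatorname{Im}z=\ell/2$. Shifting the
contour to that line and then letting $J\to\infty$ gives
\begin{equation}
\left|\int_{\mathbb R}\frac{h(s/\ell)e^{-ir's}}{(s+iy)^2}\,ds\right|
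\leq\frac{2\pi}{\ell}.
\end{equation}
The integral $\int e^{isx}(s+iy)^{-2}ds$ equals $2\pi xe^{yx}$ for $x<0$ and
vanishes for $x\geq0$. Letting $M\to\infty$, we obtain
$\int_{x<r'}(x-r')e^{y(x-r')}d\nu(x)=0$ for all $y>0$. By uniqueness of the
Laplace transform, $\nu$ vanishes on $(-\infty,r')$.
\end{proof}

We also need Taylor estimates that are uniform over all signals within the
budget. Two standard facts will be used, valid for each integer $q$. A
polynomial of degree $j$ in the quadratures is bounded from
$\Vert\cdot\Vert_{q+j}$ to $\Vert\cdot\Vert_q$. Gaussian unitaries with
bounded symplectic matrices and displacements are uniformly bounded in
$\Vert\cdot\Vert_q$. The second fact holds because these unitaries transform
the quadratures affinely, and negative $q$ follow by duality.

By a \emph{curve} we mean $S_s=\cG_sU$, where $\cG_s$ is a finite product of
factors $e^{isQ}$ or $e^{is^2Q}$ with $Q\in\cQ_{AF}$. It is \emph{horizontal}
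if $U^\dagger\dot S_0=0$. Each $U_s^\omega$ is a curve, and $U_s$ is
horizontal.

\begin{lemma}\label{lem:taylor}
Fix a horizontal curve, an integer $q$, and $s_0>0$. If
$|s|\leq s_0/\sqrt M$ and $v$ has at most $N$ photons in $A$, then
\begin{equation}
\Vert(\partial_s^jS_s)v\Vert_q\leq C\Vert v\Vert_{q+j},\qquad0\leq j\leq3.
\label{eq:taylor}
\end{equation}
If $S^1,\ldots,S^M$ are taken from a fixed finite set of horizontal curves,
then for the same $s$,
\begin{equation}
\Vert\Psi[S_s^1,\ldots,S_s^M]-\Psi\Vert^2\leq CMs^2.
\label{eq:slow}
\end{equation}
\end{lemma}

\begin{proof}
We have $\dot\cG_s=i\cG_sZ_s$ with $Z_s\in\cQ_{AF}$ smooth in $s$. The first
three derivatives of $S_s$ are
\begin{equation}
i\cG ZU,\qquad\cG(i\dot Z-Z^2)U,\qquad
\cG(i\ddot Z-2Z\dot Z-\dot ZZ-iZ^3)U.
\end{equation}
Horizontality means that the vacuum expectation of $Z_0$ over $F$ vanishes.
Hence $Z_0$ has degree at most one in the quadratures of $A$. Every vector on
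which $Z$ acts above has at most four photons in $F$ and at most $N+4$ in $A$.
On such vectors $Z_0$ costs one unit of the index $q$. So does $Z_s-Z_0$,
because its coefficients are $O(s)$ and $|s|\sqrt{N+1}\leq C$. The operators
$\dot Z$ and $\ddot Z$ cost at most two units. This proves \eqref{eq:taylor}.

Let $\psi_k$ and $\psi_k^s$ be the intermediate vectors of the two processes
in \eqref{eq:slow}. Trial $k$ changes their overlap by
$\langle\psi_k,(U^\dagger S_s^k-1)\psi_k^s\rangle$. By horizontality and
\eqref{eq:taylor} with $j=2$ and $q=-1$, this has modulus at most
$Cs^2\Vert\psi_k\Vert_1\Vert\psi_k^s\Vert_1$. Summing over $k$ and using
Lemma~\ref{lem:budget} proves \eqref{eq:slow}.
\end{proof}

\section{A law of large numbers for the environment}
\label{app:lln}

For $Q\in\cQ_E$, let $Q_i$ be its copy on $E_i$. Given $x\in(0,1]$, put
$k=\lceil xM\rceil$ and $\bar Q\equiv\frac1k\sum_{i\leq k}Q_i$. Consider a
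sequence of vectors $\phi=\phi_M$ in the space of $\Psi$, each of norm at most
one. We call it \emph{typical} if, for all $x$ and $Q$, the spectral measure
of $\bar Q$ in $\phi$ concentrates at $\langle Q\rangle_{\tau_E}$ as
$M\to\infty$.

\begin{lemma}\label{lem:lln}
If $-\ln\beta\geq Ma-o(M)$, then $\phi=T\Psi$ is typical.
\end{lemma}

\begin{proof}
Fix $x$, and set $\chi_M(Q)\equiv\langle\phi,e^{i\bar Q}\phi\rangle$. The
projection $T$ commutes with operators on the environments, and
$U^\dagger\hat n_EU\leq C(\hat n+1)$. Lemma~\ref{lem:budget} therefore gives
$\sum_i\langle\phi,(\hat n_{E_i}+1)\phi\rangle\leq CM$. For $|Q|\leq1$ and
$t\in[0,1]$, the two standard facts above give
$|\langle\phi,Q_ie^{it\bar Q}\phi\rangle|\leq
C|Q|\langle\phi,(\hat n_{E_i}+1)\phi\rangle$. Summing over $i\leq k$ and
integrating over $t$, we find that
\begin{equation}
\Vert(e^{i\bar Q}-1)\phi\Vert^2\leq C|Q|\qquad(|Q|\leq1).
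\end{equation}
The space $i\cQ_E$ is the Lie algebra of the Gaussian unitaries. For fixed $Q$
and $Q'$, the Baker--Campbell--Hausdorff formula on each $E_i$ gives
$e^{-i\bar Q}e^{i\bar Q'}=e^{i(\bar Q'-\bar Q)}e^{i\bar Q''}$ with
$|Q''|=O(1/k)$. It follows that
\begin{equation}
\langle e^{i\bar Q}\phi,e^{i\bar Q'}\phi\rangle=\chi_M(Q'-Q)+o(1),\qquad
|\chi_M(Q)-\chi_M(Q')|\leq C|Q-Q'|^{1/2}+o(1).
\end{equation}
By a diagonal argument, every subsequence has a further subsequence along
which $\chi_M$ converges pointwise. The limit is continuous and positive
definite. By Bochner's theorem it equals $\int e^{i\fm(Q)}d\pi(\fm)$ for a
finite positive measure $\pi$ on the dual space of $\cQ_E$. Taking $Q$
constant shows that $\fm(1)=1$ on the support of $\pi$.

Now fix a faithful Gaussian $\omega$ and any $Q\in\cQ_E$ with
$U^\dagger QU=H_\omega-H_\tau$. In Lemma~\ref{lem:spectrum}, use $\omega$ in
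the first $k$ trials and $\tau$ in the others. The curve
$e^{-isQ}U_s^\omega$ is horizontal by \eqref{eq:rotated}, so \eqref{eq:slow}
gives
\begin{equation}
h(s/k)=\langle\phi,e^{is\bar Q}\Psi\rangle+o(1)=\chi_M(sQ)+o(1).
\end{equation}
Lemma~\ref{lem:spectrum} with $\ell=k$ and $r=0$ shows that the support of
$\pi$ lies in the closed half-space $\fm(Q)\geq0$.

Let $\fm$ be in the support. The case $\omega=\tau$, applied to $Q$ and $-Q$,
shows that $\fm(Q)=0$ whenever $U^\dagger QU=0$. Since
$Q\mapsto U^\dagger QU$ is onto, $\fm$ descends to a functional on $\cQ_A$.
This functional is nonnegative on every $H_\omega-H_\tau$, so it equals
$\langle\cdot\rangle_\tau$ by Lemma~\ref{lem:input}. Thus every limit $\pi$ is
concentrated at $\langle\cdot\rangle_{\tau_E}$, and L\'evy's continuity
theorem gives typicality.
\end{proof}

We record a consequence of typicality. Let $Q\in\cQ_E$ be bounded below. The
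commuting observables $Q_1,\ldots,Q_M$ have a joint spectral measure in any
typical $\phi$, and in that measure
\begin{equation}
\max_{k\leq M}\frac1M\Big|\sum_{i\leq k}
\big(Q_i-\langle Q\rangle_{\tau_E}\big)\Big|\to0,
\qquad\text{and hence}\qquad\max_{i\leq M}\frac{|Q_i|}{M}\to0.
\label{eq:uniform}
\end{equation}
Indeed, after adding a constant to $Q$ the partial sums increase with $k$, so
it is enough to control them on a finite grid of values of $k/M$.

\section{A central limit bound for adaptive strategies}
\label{app:clt}

We first identify the variance. Put $K\equiv\ln\tau_E-\ln\sigma$ and
$K'\equiv U^\dagger KU=\ln\tau+H_\tau$. Differentiating \eqref{eq:rotated}
gives
\begin{equation}
\dot U_0=i(KU-UK'),\qquad
W\equiv\dot U_0^\dagger\dot U_0=U^\dagger K^2U-K'^2,\qquad
U^\dagger\ddot U_0=-W+[H_\tau,\ln\tau].
\label{eq:W}
\end{equation}
In the notation of the proof of Lemma~\ref{lem:taylor}, $W=U^\dagger Z_0^2U$
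with $Z_0$ of degree at most one in $A$. So $W$ is a positive element of
$\cQ_A$.

Let $\psi_\tau$ be the Gaussian purification of $\tau$. Using the Schmidt
decompositions of $\psi_\tau$ and $U\psi_\tau$, and then \eqref{eq:kkt}, we
have
\begin{equation}
(\ln\rho-\ln\sigma'-a)U\psi_\tau=(KU-U\ln\tau-aU)\psi_\tau
=-i\dot U_0\psi_\tau+\lambda U(\hat n-N_S)\psi_\tau.
\end{equation}
The last two vectors are orthogonal because $U^\dagger\dot U_0=0$. Taking
squared norms gives
$V(\rho\Vert\sigma')=\langle W\rangle_\tau+\lambda^2\Var_\tau(\hat n)$. Hence
the number defined in \eqref{eq:b} is
\begin{equation}
b=\langle W\rangle_\tau\geq0.
\end{equation}

\begin{proposition}\label{prop:clt}
Let $\phi$ be typical with $\Vert\phi\Vert^2\to p$, and let $\xi$ be a
centered normal variable of variance $b$. Then there are a subsequence and a
function $w$ with $\EE|w(\xi)|^2\leq p$ such that, for all real $s$,
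\begin{equation}
h_M(s)\equiv\langle\phi,\Psi[U_{s/\sqrt M}]\rangle
\to\EE\big[w(\xi)e^{is\xi}\big].
\end{equation}
\end{proposition}

\begin{proof}
By Appendix~\ref{app:input}, we can choose $W_E,J_E\in\cQ_E$, with $W_E$
bounded below, such that
\begin{equation}
U^\dagger W_EU=W,\qquad U^\dagger J_EU=\tfrac i2[H_\tau,\ln\tau].
\end{equation}
Their means in $\tau_E$ are $b$ and $0$. The curve
$S_s\equiv e^{is^2J_E}U_s$ is horizontal, and by \eqref{eq:W} it satisfies
\begin{equation}
\dot S_0^\dagger\dot S_0=W=-U^\dagger\ddot S_0.
\label{eq:S}
\end{equation}
Write $\tilde S_s\equiv S_{s/\sqrt M}$. Typicality, applied to $J_E$, gives
$h_M(s)=\langle\phi,\Psi[\tilde S_s]\rangle+o(1)$.

In Steps 1--3, $s$ and $s'$ range over a fixed finite set. Fix
$0<\delta\leq\min\{1,N_S\}$, take $M\geq1/\delta$, and let $P$ project onto at
most $\delta M$ photons in $A$. The constants $C$ do not depend on $\delta$.

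\emph{Step 1: very bright signals can be discarded.} For small $|t|$, the
Gaussian channel from $A$ to $E$ defined by $S_t$ has an injective matrix,
because $X_E$ is injective. The positive operator
$S_t^\dagger e^{-\hat n_E}S_t$ therefore has an integrable Gaussian Weyl
symbol. It is a multiple of a Gaussian state, with trace and moments
continuous in $t$. Consequently there is a $\kappa>0$ such that
$\Tr\{e^{\kappa\hat n}S_t^\dagger e^{-\hat n_E}S_t\}\leq C$ for all small
$|t|$. Let $\Pi$ project onto $\hat n_E\leq\kappa\delta M/2$. For large $M$,
\begin{equation}
\Vert\Pi\tilde S_s(1-P)\Vert^2\leq e^{\kappa\delta M/2}
\Tr\{(1-P)\tilde S_s^\dagger e^{-\hat n_E}\tilde S_s\}
\leq Ce^{-\kappa\delta M/2}.
\end{equation}
Replacing $\tilde S_s$ by $\tilde S_sP$ one trial at a time, we get
$\Vert\Pi^{\otimes M}(\Psi[\tilde S_s]-\Psi[\tilde S_sP])\Vert
\leq CMe^{-\kappa\delta M/4}$. Also $\Vert\Pi^{\otimes M}\phi-\phi\Vert\to0$,
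by \eqref{eq:uniform} with $Q=\hat n_E$. Hence
\begin{equation}
h_M(s)=\langle\phi,\Psi[\tilde S_sP]\rangle+o(1).
\label{eq:step1}
\end{equation}

\emph{Step 2: a single trial.} Put $c\equiv(s-s')^2/2$ and
$\Delta\equiv\min\{W_E/M,\sqrt\delta\}$. We claim that for $v$ and $v'$ in the
range of $P$,
\begin{equation}
\big|\langle\tilde S_sv,e^{c\Delta}\tilde S_{s'}v'\rangle
-\langle v,v'\rangle\big|
\leq\frac{C\sqrt\delta}{M}\Vert v\Vert_1\Vert v'\Vert_1.
\label{eq:step2}
\end{equation}
Such vectors obey $\Vert v\Vert_{q+1}\leq\sqrt{2\delta M}\,\Vert v\Vert_q$.
For all real $x$ we have
$|e^{c\min\{x,\sqrt\delta\}}-1-cx|\leq Cx^2/\sqrt\delta$. Replacing
$e^{c\Delta}$ by $1+cW_E/M$ therefore causes an error of at most
\begin{equation}
\frac{C}{\sqrt\delta M^2}\Vert W_E\tilde S_sv\Vert\,
\Vert W_E\tilde S_{s'}v'\Vert
\leq\frac{C}{\sqrt\delta M^2}\Vert v\Vert_2\Vert v'\Vert_2
\leq\frac{C\sqrt\delta}{M}\Vert v\Vert_1\Vert v'\Vert_1.
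\end{equation}
It remains to estimate
$u(t)\equiv\langle S_{st}v,(1+ct^2W_E)S_{s't}v'\rangle$ at $t=1/\sqrt M$. We
have $u(0)=\langle v,v'\rangle$, and $u'(0)=0$ by horizontality. By
\eqref{eq:S},
\begin{equation}
u''(0)=(-s^2+2ss'-s'^2+2c)\langle v,Wv'\rangle=0.
\end{equation}
Let $S^{(j)}$ denote the $j$th derivative of the curve. The third derivative
of $u$ is a combination of terms $\langle S^{(i)}v,S^{(j)}v'\rangle$ with
$i+j=3$, and terms $t^l\langle S^{(i)}v,W_ES^{(j)}v'\rangle$ with $i+j=l+1$
and $0\leq l\leq2$. In each term, estimate the left vector in
$\Vert\cdot\Vert_{1-i}$ and the right vector in $\Vert\cdot\Vert_{i-1}$, using
\eqref{eq:taylor}. Since $t^l\Vert v'\Vert_{l+2}\leq C\Vert v'\Vert_2$ for
$0\leq t\leq1/\sqrt M$, this gives
\begin{equation}
|u'''(t)|\leq C\Vert v\Vert_1\Vert v'\Vert_2
\leq C\sqrt{\delta M}\,\Vert v\Vert_1\Vert v'\Vert_1.
\end{equation}
Taylor's theorem now proves \eqref{eq:step2}.

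\emph{Step 3: stopping and padding.} The observables
$\Theta_k\equiv\sum_{i\leq k}\Delta_i$, with $\Theta_0=0$, act on the
environments and commute with one another. Let $P^{(k)}$ be the product of $P$
on $A_k$ and the spectral projection of
$\{\Theta_{k-1}\leq b+\sqrt\delta\}$. Run the strategy with
$\tilde S_sP^{(k)}$ in trial $k$. Let $\psi_k^s$ be the vector just before
that trial, and let $\psi_{M+1}^s$ be the final vector. We retain the
discarded branches in a direct sum:
\begin{equation}
\Xi_s\equiv\psi_{M+1}^s\oplus\bigoplus_{k=1}^M(1-P^{(k)})\psi_k^s,\qquad
\Theta\equiv\Theta_M\oplus\bigoplus_{k=1}^M\Theta_{k-1}.
\end{equation}
Because $\Delta\leq\sqrt\delta$, the vector $\Xi_s$ is supported on
$\Theta\leq b'\equiv b+2\sqrt\delta$. Telescoping the quantities
$\langle\psi_k^s,e^{c\Theta_{k-1}}\psi_k^{s'}\rangle$ gives
\begin{equation}
\langle\Xi_s,e^{c\Theta}\Xi_{s'}\rangle-1
=\sum_{k=1}^M\big\langle P^{(k)}\psi_k^s,
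(\tilde S_s^\dagger e^{c\Delta}\tilde S_{s'}-1)\,
e^{c\Theta_{k-1}}P^{(k)}\psi_k^{s'}\big\rangle.
\end{equation}
The factor $e^{c\Theta_{k-1}}P^{(k)}$ commutes with $\hat n_{A_k}$ and has
norm at most $C$. Moreover, $\psi_k^s$ is obtained by applying a projection on
the earlier environments to the corresponding vector of the process
$\Psi[\tilde S_sP]$. The bound of Lemma~\ref{lem:budget} thus holds for the
$\psi_k^s$, and \eqref{eq:step2} shows that the sum has modulus at most
$C\sqrt\delta$.

Adjoin the $L^2$ space of a standard normal variable $\xi_0$, and define
$\Xi_s'\equiv\exp(is\xi_0\sqrt{b'-\Theta})\,\Xi_s$. Then
\begin{equation}
\langle\Xi_s',\Xi_{s'}'\rangle
=\langle\Xi_s,e^{-c(b'-\Theta)}\Xi_{s'}\rangle
=e^{-b(s-s')^2/2}+O(\sqrt\delta).
\label{eq:gram}
\end{equation}
Let $\Pi_*$ be the spectral projection of the event that
$\Theta_k\leq b+\sqrt\delta$ for all $k<M$, so that
$\psi_{M+1}^s=\Pi_*\Psi[\tilde S_sP]$. By \eqref{eq:uniform} with $Q=W_E$, we
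have $\Vert\Pi_*\phi-\phi\Vert\to0$, and $\Theta_M\to b$ in the spectral
measure of $\phi$. Regard $\phi$ as a vector in the first summand that does
not depend on $\xi_0$. Then \eqref{eq:step1} gives
\begin{equation}
\langle\phi,\Xi_s'\rangle
=\big\langle e^{-s^2(b'-\Theta_M)/2}\Pi_*\phi,\Psi[\tilde S_sP]\big\rangle
=e^{-s^2\sqrt\delta}h_M(s)+o(1).
\label{eq:pair}
\end{equation}

\emph{Step 4: passage to the limit.} Take finitely many real numbers $s_j$ and
complex numbers $z_j$. Apply the Cauchy--Schwarz inequality to
$\langle\phi,\sum_jz_j\Xi'_{s_j}\rangle$, and use \eqref{eq:gram} and
\eqref{eq:pair}. Letting first $M\to\infty$ and then $\delta\to0$ yields
\begin{equation}
\limsup_{M\to\infty}\Big|\sum_jz_jh_M(s_j)\Big|^2
\leq p\,\EE\Big|\sum_jz_je^{is_j\xi}\Big|^2.
\label{eq:dominate}
\end{equation}
In particular $\limsup|h_M(s)-h_M(s')|\leq\sqrt b\,|s-s'|$. A subsequence that
converges at all rational $s$ therefore converges at all real $s$. By
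\eqref{eq:dominate}, the map $e^{is\xi}\mapsto\lim h_M(s)$ extends to a linear
functional of norm at most $\sqrt p$ on the $L^2$ space of $\xi$. The Riesz
representation theorem supplies $w$.
\end{proof}

\section{Second-order formula for regular Gaussian channels}
\label{app:proof}

We now assemble the proof of the main theorem.

\begin{thmain}
Let $\cN$ be a regular Gaussian channel, $\sigma$ a faithful Gaussian state,
$N_S>0$, and $\varepsilon\in(0,1)$. The optimal Type-II error over strategies
with $M$ trials, budget $MN_S$, and Type-I error at most $\varepsilon$
satisfies
\begin{equation}
-\ln\beta=Ma(N_S)+\sqrt{Mb}\,\Phi^{-1}(\varepsilon)+o(\sqrt M),
\end{equation}
with $b$ given by \eqref{eq:b} and \eqref{eq:b-explicit}. A nonadaptive
strategy attains this expansion.
\end{thmain}

For achievability we use the Nussbaum--Szko{\l}a variable \cite{NS09}. Let
$\varrho=\sum_ip_i|u_i\rangle\langle u_i|$ and
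$\varsigma=\sum_jq_j|v_j\rangle\langle v_j|$ be states on a separable space,
with $\varsigma$ faithful. The variable $\Lambda$ takes the value
$\ln(p_i/q_j)$ with probability $p_i|\langle u_i|v_j\rangle|^2$. Li's lemma
states that for every real $t$ there is a test of $\varrho$ against
$\varsigma$ with Type-I error at most $\Pr\{\Lambda\leq t\}$ and Type-II error
at most $e^{-t}$. See \cite[Sec.~3.2]{Li14}, and \cite[Appendix~A]{OMW19} for
separable spaces.

We have $\EE e^{it\Lambda}=\Tr\{\varrho^{1+it}\varsigma^{-it}\}$,
$\EE\Lambda=D(\varrho\Vert\varsigma)$, and $\EE e^{-\Lambda}\leq1$. The last
two relations give $\EE|\Lambda|\leq D(\varrho\Vert\varsigma)+2$. Hence any
purification $v$ of $\varrho$ satisfies
\begin{equation}
\Vert(\varrho^{it}-\varsigma^{it})v\Vert^2=2\EE[1-\cos(t\Lambda)]
\leq2|t|\,[D(\varrho\Vert\varsigma)+2],
\label{eq:cocycle}
\end{equation}
where powers of $\varrho$ are taken on its support.

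\begin{proof}
\emph{The formula.} By Theorem~1 of \cite{WTLB17}, the first line of
\eqref{eq:b-explicit} is $V(\rho\Vert\sigma')$. Appendices B and C of that
paper compute the variance of a quadratic polynomial in a Gaussian state.
Applied to $\hat n=(\hat x^T\hat x-m)/2$, their calculation gives
\begin{equation}
\Var_\tau(\hat n)=\tfrac12\Tr\{(V^\tau)^2\}+\tfrac18\Tr\{\Omega^2\}
+(\mu^\tau)^TV^\tau\mu^\tau.
\end{equation}
Since $\Tr\{\Omega^2\}=-2m$, the expressions \eqref{eq:b} and
\eqref{eq:b-explicit} agree.

\emph{Converse.} Let $r$ be real. Suppose that for infinitely many $M$ there
are strategies within the budget that have Type-I error at most $\varepsilon$
and $-\ln\beta\geq Ma+r\sqrt M$. Put $\phi=T\Psi$, and pass to a subsequence
along which $\Vert\phi\Vert^2\to p\geq1-\varepsilon$. By Lemma~\ref{lem:lln},
$\phi$ is typical, so Proposition~\ref{prop:clt} applies.
Lemma~\ref{lem:spectrum} with $\ell=\sqrt M$ shows that $w(\xi)=0$ almost
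surely on $\{\xi<r\}$. Since $h_M(0)=\Vert\phi\Vert^2$, the Cauchy--Schwarz
inequality gives
\begin{equation}
p=\EE\big[w(\xi)1_{\{\xi\geq r\}}\big]\leq\sqrt{p\Pr\{\xi\geq r\}}.
\end{equation}
Thus $\Pr\{\xi\geq r\}\geq1-\varepsilon$, which means
$r\leq\sqrt b\,\Phi^{-1}(\varepsilon)$. This includes the case $b=0$.

\emph{The probe.} If $m=0$ there is nothing to send, and we take $\omega=1$.
Let $m\geq1$. Put $\hat N\equiv\sum_k\hat n_{A_k}$,
$\tau_M\equiv\tau^{\otimes M}$, and $l\equiv\lceil M^{1/3}\rceil$. Define
\begin{equation}
\hat g\equiv\max\{0,\,1-|\hat N-N+l|/l\},\qquad
z\equiv\Tr\{\hat g^2\tau_M\},\qquad
\omega\equiv\hat g\tau_M\hat g/z.
\end{equation}
The state $\omega$ is supported on $N-2l<\hat N<N$, so it respects the budget.
We claim that
\begin{equation}
D(\omega\Vert\tau_M)=O(M^{1/3}).
\label{eq:close}
\end{equation}

In the state $\tau_M$, the observable $\hat N$ is a sum of $M$ independent,
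identically distributed variables with mean $N_S$, positive variance, and
finite third moment. By the Berry--Esseen theorem, both $z$ and the
probability of the window $N-2l-2\leq\hat N\leq N+2$ are
$\Theta(l/\sqrt M)$. The state
$\tilde\omega\equiv\tau_M^{1/2}\hat g^2\tau_M^{1/2}/z$ has the same nonzero
spectrum as $\omega$, and $\tilde\omega\leq\tau_M/z$. Therefore
\begin{equation}
D(\omega\Vert\tau_M)
=D(\tilde\omega\Vert\tau_M)+\Tr\{(\tilde\omega-\omega)\ln\tau_M\}
\leq\ln\frac1z+\frac1{2z}\Tr\{\tau_M[\hat g,[\hat g,\ln\tau_M]]\}.
\end{equation}
The quadratic operator $\ln\tau_M$ changes $\hat N$ by at most two, and its
blocks between photon-number sectors in the window have norm $O(M)$. The
double commutator multiplies each block by the square of a difference of two
values of $\hat g$, which is at most $4/l^2$. It is thus supported on the
window and has norm $O(M/l^2)$. This proves \eqref{eq:close}.

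\emph{Achievability.} Send the signal part of a purification $\psi$ of
$\omega$, and keep an idler $R$ whose marginal $\omega_R$ is faithful. Then
$\Psi=U^{\otimes M}\psi$. By data processing, the state $\omega_E$ of the $M$
environments satisfies $D(\omega_E\Vert\tau_E^{\otimes M})=O(M^{1/3})$.

Each $Q\in\cQ_E$ has a finite moment generating function near zero in the
Gaussian state $\tau_E$. So the event that $\bar Q$ deviates from its mean by
a fixed amount has probability at most $e^{-\kappa M}$ in
$\tau_E^{\otimes M}$, for some $\kappa>0$ and all large $M$. By data
processing under this binary measurement, its probability in $\omega_E$ is at
most $[D(\omega_E\Vert\tau_E^{\otimes M})+\ln2]/(\kappa M)$, which tends to
zero. Thus $\Psi$ is typical.

Apply Proposition~\ref{prop:clt} with $\phi=\Psi$ along any subsequence. Then
$\EE w=1$ and $\EE|w|^2\leq1$, which forces $w=1$. Hence
\begin{equation}
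\langle\Psi,\Psi[U_{s/\sqrt M}]\rangle\to e^{-bs^2/2}.
\label{eq:clt}
\end{equation}

The receiver must distinguish the marginal of $\Psi$ on $RB_1\cdots B_M$ from
$\omega_R\otimes\sigma^{\otimes M}$. Let $\Lambda$ be the variable of this
pair. The Schmidt decompositions of $\Psi$ and $\psi$ give
\begin{equation}
\EE e^{it\Lambda}=\big\langle\omega_E^{-it}\Psi,\,
(\sigma^{\otimes M})^{-it}U^{\otimes M}\omega^{-it}\psi\big\rangle.
\end{equation}
Take $t=s/\sqrt M$. By \eqref{eq:cocycle} and \eqref{eq:close}, replacing
$\omega_E$ by $\tau_E^{\otimes M}$ and $\omega$ by $\tau^{\otimes M}$ changes
this expression by $o(1)$. On the support of $\omega$, the sum of the $M$
copies of $H_\tau$ differs from $Ma$ by $O(M^{1/3})$, by \eqref{eq:kkt}.
Therefore
\begin{equation}
\EE e^{is(\Lambda-Ma)/\sqrt M}
=\langle\Psi,\Psi[U_{s/\sqrt M}]\rangle+o(1).
\end{equation}
By \eqref{eq:clt}, $(\Lambda-Ma)/\sqrt M$ converges in distribution to $\xi$.
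For any $r<\sqrt b\,\Phi^{-1}(\varepsilon)$ and all large $M$, Li's lemma now
gives a test with Type-I error at most $\varepsilon$ and Type-II error at most
$e^{-Ma-r\sqrt M}$. This matches the converse.
\end{proof}

\section{Calculation for quantum illumination}
\label{app:qi}

Let $N_R\equiv\eta N_S+N_B$ be the mean photon number of the return, and
define
\begin{equation}
y\equiv(N_R+N_S+1)^2-4\eta N_S(N_S+1),\qquad
n_\pm\equiv\frac{\sqrt y-1\pm(N_R-N_S)}{2},\qquad
\zeta\equiv\frac{N_R-n_+}{\sqrt y}.
\end{equation}
Introduce modes $\hat c_\pm$ by writing the annihilation operators of the
return and the idler as
\begin{equation}
\hat a_{\rm ret}=\sqrt{1+\zeta}\,\hat c_++\sqrt\zeta\,\hat c_-^\dagger,\qquad
\hat a_{\rm idl}=\sqrt{1+\zeta}\,\hat c_-+\sqrt\zeta\,\hat c_+^\dagger.
\end{equation}
Comparing second moments shows that $\rho=\theta(n_+)\otimes\theta(n_-)$ in
these modes. With $g(x)\equiv(x+1)\ln(x+1)-x\ln x$, so that
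$g'(x)=\ln(1+1/x)$, we obtain
\begin{equation}
a(N_S)=g(N_S)-g(n_+)-g(n_-)+\ln(N_B+1)+N_R\,g'(N_B).
\end{equation}
Put $\kappa\equiv g'(N_B)+g'(N_S)$. Up to a constant,
\begin{equation}
\ln\rho-\ln\sigma'=\alpha_+\hat c_+^\dagger\hat c_+
+\alpha_-\hat c_-^\dagger\hat c_-
+\kappa\sqrt{\zeta(1+\zeta)}\,
(\hat c_+\hat c_-+\hat c_+^\dagger\hat c_-^\dagger),
\end{equation}
where $\alpha_+\equiv g'(N_B)+\zeta\kappa-g'(n_+)$ and
$\alpha_-\equiv g'(N_S)+\zeta\kappa-g'(n_-)$. The three terms are uncorrelated
in $\rho$, and so
\begin{align}
V&=\alpha_+^2n_+(n_++1)+\alpha_-^2n_-(n_-+1)
+\kappa^2\zeta(1+\zeta)(2n_+n_-+\sqrt y),\\
b&=V-[a'(N_S)]^2N_S(N_S+1).
\end{align}
Finally, let $n_0\equiv N_B/(1-\eta)$. As $N_S\to\infty$, we have
$n_+=n_0+O(1/N_S)$ and $n_-=(1-\eta)N_S+\eta n_0+O(1/N_S)$. Up to errors
$O(1/N_S^2)$, we also have
\begin{equation}
\zeta=\frac{\eta}{1-\eta}\left[1-\frac{2n_0+1}{(1-\eta)N_S}\right],\qquad
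\alpha_-=\zeta\,g'(N_B),\qquad a'(N_S)=\eta\,g'(N_B).
\end{equation}
Substituting these expansions gives \eqref{eq:Vbright} and
\eqref{eq:bbright}.

\end{document}
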